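# The Expressive Power of Transformers with Exact Layer-Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformer decoders with a polynomially long chain of thought recognize exactly $\mathsf P$ (Merrill & Sabharwal, 2024). The upper bound in this theorem assumes that activations are rounded. Later work has allowed polynomially many bits, which suggests that precision is only a technicality. *Can the assumption be removed?* We show that removing it would settle long-standing open problems. In exact arithmetic, one fixed transformer with rational weights, uniform attention and no chain of thought compares the lengths of two polygonal paths, a problem not known to be in $\mathsf{NP}$. Transformers of the same kind deterministically test algebraic branching programs for identity on prompts of subexponential length. Consequently, even an $\mathsf{NP}$ upper bound for exact transformers without chain of thought would imply that $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$ or that the permanent has no polynomial-size constant-free branching programs. We also identify the class that replaces $\mathsf P$: with polynomially many steps, exact transformers capture polynomial time with an oracle for the sign of certain constant-depth radical formulas.

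## 1 Introduction

Merrill & Sabharwal (2024) showed that the length of a chain of thought behaves like a computational resource. With logarithmic precision, logarithmically many steps stay inside $\mathsf L$, and polynomially many give exactly $\mathsf P$. The two sides of this result treat numbers differently. The upper bounds simulate a network whose activations are rounded. The constructions rest on the *layer-norm hash*, an irrational unit vector whose properties are proved over the reals.

It is natural to try to prove the upper bounds over the reals too, and there has been progress in that direction. Chiang (2025) placed a forward pass in uniform $\mathsf{TC}^0$ when it uses polynomially many bits, or when an exponentially small output error is allowed. He also handled saturated attention in exact rational arithmetic, which leaves out the square root in layer-norm. Dooley et al. (2026) used VC dimension to show that real-valued transformers make only limited use of their precision. None of these results gives an efficient algorithm for the token that an exact transformer with layer-norm emits.

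We show that there is a reason for this gap. The picture has three parts:

1. **Prior Work: Rounded Arithmetic.** With at most polynomially many bits per number, polynomially many decoding steps can be simulated in $\mathsf P$.
2. **Exact Arithmetic, No Intermediate Steps.** A single forward pass is hard for comparing sums of square roots. Any $\mathsf{TC}^0$, $\mathsf L$, $\mathsf P$ or $\mathsf{NP}$ upper bound for it implies a superpolynomial circuit lower bound.
3. **Exact Arithmetic, Polynomial Steps.** The languages recognized are exactly those of a natural oracle class between $\mathsf P$ and $\mathsf{PSPACE}$.

### 1.1 Main Results: Power of Transformers without Rounding

Let $\mathsf{CoT}_\infty(t(n))$ be the class of languages recognized with $t(n)$ decoding steps in exact arithmetic. Let $\mathsf{Sign}$ be the problem of finding the sign of a constant-depth formula built from field operations, absolute values, and arbitrarily long sums of complex numbers of modulus one (Section 2.2). We prove

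$$\mathsf P\ \subseteq\ \mathsf{CoT}_\infty(\mathrm{poly})\ =\ \mathsf P^{\mathsf{Sign}}\ \subseteq\ \mathsf{PSPACE}, \tag{1}$$

$$\mathsf{CoT}_\infty(1)\subseteq\mathsf{NP}\ \Longrightarrow\ \mathsf{NEXP}\not\subseteq\mathsf{P/poly}\ \text{ or the permanent needs superpolynomial branching programs.} \tag{2}$$

**Capabilities of Exact Transformers.** Deciding which of two polygonal paths with integer vertices is longer is the obstacle to placing the Euclidean traveling salesman problem in $\mathsf{NP}$ (Garey et al., 1976). The best upper bound we know of is the counting hierarchy (Allender et al., 2009). We reduce this problem to one forward pass of a fixed transformer (Theorem 2). We also give a subexponential reduction from polynomial identity testing (Theorem 3). Both constructions use only uniform attention and no positional encodings, so they apply equally to softmax and saturated attention.

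The main difficulty is that a pre-norm sublayer sees only a unit vector. A number can be stored in a hash, but averaging hashes does not add the numbers they store, and approximate addition is useless for an exact zero test. Our key tool is a **common scale** (Lemma 4). This is a nonzero multiplier, built by inclusion–exclusion, that turns each of many arbitrary numbers into an exact sum of unit vectors.

Several other ingredients come from earlier work. Li et al. (2026) showed how to invert a hashed number and apply a fixed affine map to it; we extend this to arithmetic on two hashed numbers. Testing identities at square roots of primes is due to Chen & Kao (2000). The step from identity testing to lower bounds is the argument of Kabanets & Impagliazzo (2004).

**Limitations on Improving the Upper Bounds.** By (2), neither the time bound nor the space bound of Merrill & Sabharwal (2024) can be extended to exact arithmetic without a major new lower bound. This is so even for one decoding step. We do not prove that $\mathsf{CoT}_\infty(\mathrm{poly})\ne\mathsf P$. The classes may well be equal, and by (1), separating them would separate $\mathsf P$ from $\mathsf{PSPACE}$.

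## 2 Preliminaries

We identify $\mathbb C$ with $\mathbb R^2$, write $\mathrm i$ for the imaginary unit, and call a complex number of modulus one a *unit*. For a vector $v\neq0$ let $N(v)=v/\|v\|$, and let $N(0)=0$.

### 2.1 Transformers

We use the projected pre-norm decoder of Merrill & Sabharwal (2024), changing only the arithmetic.

**Definition 1.** An *exact transformer* has a finite vocabulary, finitely many layers and rational parameters, and is evaluated over $\mathbb R$.

1. Each sublayer reads $\bar h=N(Mh-\mathrm{mean}(Mh))$, where $h$ is the residual stream and $M$ is a parameter matrix.
2. A feedforward sublayer applies a ReLU network with one hidden layer to $\bar h$ and adds the result to $h$.
3. An attention head computes queries, keys and values as affine functions of $\bar h$. It averages the values at the visible positions of maximum score and adds an affine image of this average to $h$.
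4. The next token maximizes a linear function of the last hidden state. Ties are broken by a fixed order on the vocabulary.

The causal mask may be strict or not, and an empty average is zero. Positional encodings, if present, are rational and computable in time polynomial in the position. A head with zero queries is *uniform*. For such a head, softmax and saturated attention coincide.

A language $L$ is in $\mathsf{CoT}_\infty(t(n))$ if some exact transformer, given a beginning-of-sequence token followed by $x$, generates $t(|x|)$ tokens of which the last is `yes` exactly when $x\in L$. Thus $\mathsf{CoT}_\infty(1)$ allows no intermediate tokens.

### 2.2 Models of Computation

**Hash Formulas.** A *hash formula* is a tree whose nodes take values in $\mathbb C$. It may contain:

1. leaves $0$, $1$ and $\mathrm i$;
2. unary gates $-z$, $\bar z$, $1/z$ and $|z|$;
3. binary gates $z+z'$ and $zz'$;
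4. *unit sums* $z_1+\dots+z_m$, with any number of children.

It is *valid* if every gate $1/z$ or $|z|$ has a nonzero argument and every child of a unit sum is a unit. Its size is its number of nodes.

The problem $\mathsf{Sign}_d$ asks whether a given valid formula of depth at most $d$ has positive real part. The class $\mathsf P^{\mathsf{Sign}}$ consists of the languages decided by a polynomial-time machine that, for some fixed $d$, may ask such questions about valid formulas.

An *expansion* of $y$ is a list of valid formulas whose values are units and add up to $y$. A unit sum turns it into a formula for $y$. Expansions are added by concatenating them and multiplied by taking all pairwise products.

A *template* is a formula that also has variables as leaves. Substituting formulas into a template adds depths and at most multiplies sizes. Real and imaginary parts have templates of constant size. An integer $m\geq 1$ is a unit sum of $m$ ones, so a rational number with $b$ bits has a formula of constant depth and size $2^{O(b)}$. Every formula below can be constructed in time polynomial in its stated size bound.

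**Branching Programs.** An *algebraic branching program* (ABP) of size $s$ is a sequence of $s$ matrices of dimension $s\times s$ whose entries are $0$, $\pm1$ or variables. It computes the $(1,1)$ entry of their product. This is the constant-free version of the model. ABPs are closed under negation, sums and products with polynomial overhead.

## 3 Lower Bounds for Exact Transformers

We first show that transformers evaluate hash formulas of constant depth. The hardness results are then constructions of formulas.

### 3.1 Arithmetic on the Layer-Norm Hash

A *register* is a block of coordinates in the residual stream. We use one-hot token embeddings, so token indicators and the constant $1$ are linear functions of the stream.

Let $v$ be any rational linear function of the stream. Layer-norm maps $(v,-v,v,-v,0,\dots,0)$ to a vector whose first block is $N(v)/2$. Since $a=\mathrm{ReLU}(a)-\mathrm{ReLU}(-a)$, one feedforward sublayer can write $N(v)$ to a fresh register. We call this a *normalization step*. Sublayers that we do not use have zero output weights.

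**Definition 2 (Complex hash).** For $z\in\mathbb C$, let $\eta(z)=N(z,1)\in\mathbb R^3$.

For real $z$ this is the layer-norm hash, up to a linear change of coordinates. The next lemma, proved in Appendix A, lets us multiply using normalization alone.

**Lemma 1 (Tensor product).** In any fixed dimensions, a fixed sequence of normalization steps maps unit vectors $u,e$ to $u\otimes e$.

**Lemma 2 (Hashed arithmetic).** For each unary or binary gate, a fixed sequence of normalization steps computes the hash of its value from the hashes of valid arguments.

*Proof.* Write $\eta(z)=(p,q)$ and $\eta(z')=(p',q')$, where $p,p'\in\mathbb C$ and $q,q'>0$. Negation and conjugation are linear. Lemma 1 supplies all products of two coordinates, and

$$\eta(z+z')=N(pq'+p'q,\ qq'),\qquad \eta(zz')=N(pp',\ qq'),\qquad \eta(1/z)=N(q\bar p,\ |p|^2).$$

For $z\ne0$, the number $|p|=\langle p,N(p)\rangle$ is a linear function of $\eta(z)\otimes N(p)$, and $\eta(|z|)=N(|p|,q)$. ∎

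**Theorem 1 (Formula evaluation).** For every $d$ there is an exact transformer that answers $\mathsf{Sign}_d$ in one step, given a polynomial-time encoding of the formula. It has uniform attention, has no positional encodings, and works with either causal mask.

*Proof.* Uniform attention provides only prefix sums. We therefore list the children of each gate twice, and let the second copy cancel the first. This is uncomputation in the sense of Bennett (1973).

*Encoding.* Give each unit sum an extra child, the leaf $0$. Assign each node $v$, with value $z$, a role and a *message* $m(v)\in\mathbb R^3\times\mathbb R^3$:

- An original child of a unit sum is a *summand*, with $m(v)=((z,0),0)$.
- The second child of a binary gate is *right*, with $m(v)=(0,\eta(z))$.
- Every other node is *left*, with $m(v)=(\eta(z),0)$.

Every message has norm one and is obtained from $\eta(z)$ by one normalization step.

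The *level* of a node is $d$ minus its distance from the root. For $\sigma=\pm1$, the token $[v,\sigma]$ records $\sigma$ and the level, gate type and role of $v$. There are finitely many such tokens. If $v$ has children $c_1,\dots,c_r$, define the block

$$B(v,\sigma)=B(c_1,+)\cdots B(c_r,+)\ \,[v,\sigma]\ \,B(c_1,-)\cdots B(c_r,-).$$

The prompt is $B(\mathrm{root},+)$, cut off just after the root token. Its length is $O(2^d)$ times the size of the formula.

*Invariant.* For $\ell=0,\dots,d$ we compute a register $\mu^\ell$. It equals $\sigma m(v)$ at each token $[v,\sigma]$ of level $\ell$, and is zero at all other tokens. Nodes of level $0$ are leaves, so for $\ell=0$ we skip the attention step.

*Attention.* Let $o$ be $0$ at tokens of level $\ell-1$ and $1$ elsewhere. The vector $(\mu^{\ell-1},o)$ has norm one at every position. A uniform head can therefore use $\mu^{\ell-1}$ itself as its value.

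Every token of level $\ell-1$ lies in a block of level $\ell$, and the messages within a completed block cancel. At a token $[v,\sigma]$ of level $\ell$, the head thus returns a positive multiple of $\sum_j m(c_j)$. If $v$ is a unary or binary gate, normalizing the two halves gives the hashes of its arguments. If $v$ is a unit sum, the first half is proportional to $(\sum_j z_j,1)$, where the final $1$ comes from the extra leaf. Normalizing it gives the hash of the sum.

*Selection.* For each vocabulary item $\tau$ of level $\ell$, use Lemma 2 to compute the signed message $c$ that would be correct if the current token were $\tau$. This computation ends in a normalization, so $\|c\|\le1$ at every position.

Let $o_\tau$ be $0$ if the current token is $\tau$ and $1$ otherwise. A feedforward sublayer reads $(c',o')=N(c,o_\tau)$ and adds

$$\mathrm{ReLU}(c'_r-o')-\mathrm{ReLU}(-c'_r-o')$$

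to coordinate $r$ of $\mu^\ell$. This is $c_r$ at token $\tau$ and zero elsewhere, which establishes the invariant.

*Output.* Give `yes` the first coordinate of $\mu^d$ as its logit. Give `no` the logit $0$ and every other token the logit $-1$. Ties go to `no`. ∎

The invariant is unaffected by inserting tokens that have no level, or by placing complete root blocks of other valid formulas earlier in the sequence. Section 3.4 uses both facts.

### 3.2 Comparing Sums of Square Roots

As a first application, we consider $\mathsf{PathLength}$. The input consists of nonzero Gaussian integers $a_1,\dots,a_m$ in binary and signs $\sigma_j=\pm1$. The question is whether $\sum_j\sigma_j|a_j|>0$. The *sum of square roots* problem asks whether $\sum_j\sigma_j\sqrt{n_j}>0$, for positive integers $n_j$ in binary.

Let $\Lambda_b$ be the product of the first $b$ primes.

**Lemma 3 (Binary constants).**

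(a) For each integer $m\ge0$, the number $\sqrt m$ has a valid formula of constant depth and size polynomial in $m+1$.

(b) Let $a$ be a Gaussian integer whose coordinates have absolute value below $2^b$. Then $4a/\Lambda_b$ has an expansion of constant depth and total size polynomial in $b$.

*Proof.* For (a), find a four-square decomposition $m=|\alpha|^2+|\beta|^2$ with $\alpha,\beta\in\mathbb Z[\mathrm i]$ by exhaustive search. Then $\sqrt m=\big|\,|\alpha|+\mathrm i|\beta|\,\big|$. Replace any modulus of zero by the leaf $0$.

For (b), it suffices to treat one coordinate $x$. By the Chinese remainder theorem,

$$\frac{x}{\Lambda_b}=r_0+\sum_{p\mid\Lambda_b}\frac{r_p}{p},\qquad 0\le r_p<p,$$

for integers $r_0,r_p$. Since $|x|<\Lambda_b$, we have $|r_0|\le b+1$. The number

$$u_p=\frac{\big(\sqrt{r_p}+\mathrm i\sqrt{p-r_p}\big)^2}{p}$$

is a unit, and $u_p+\bar u_p+1+1=4r_p/p$. Each prime involved is polynomially bounded in $b$, so (a) applies. ∎

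In particular, every integer $x$ written in binary has a formula of constant depth and polynomial size, namely $(4x/\Lambda_b)/(4/\Lambda_b)$.

**Theorem 2 (Sums of square roots).** There is an exact transformer with uniform attention whose one-step language is hard for $\mathsf{PathLength}$ under polynomial-time many-one reductions. The same language is hard for the sum of square roots problem under zero-error randomized reductions.

*Proof.* If $w\ne0$ has the expansion $\sum_r u_r$, then $|w|$ has the expansion

$$|w|=\sum_r \bar u_r\,\frac{w}{|w|}. \tag{3}$$

This adds a constant to the depth and increases the size polynomially.

Choose $b$ large enough for all the inputs. By Lemma 3 and (3), each $4\sigma_j|a_j|/\Lambda_b$ has an expansion. One unit sum adds all of them, and Theorem 1 gives the sign.

For the second claim, write $n_j=|\alpha_j|^2+|\beta_j|^2$ with Gaussian integers $\alpha_j,\beta_j$. This takes expected polynomial time (Rabin & Shallit, 1986). The first part gives an expansion of $w_j=4(|\alpha_j|+\mathrm i|\beta_j|)/\Lambda_b$. Applying (3) again expands $|w_j|=4\sqrt{n_j}/\Lambda_b$. ∎

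### 3.3 Testing Polynomial Identities

In Theorem 2 the reduction knew the integers involved and could split them into units in advance. To evaluate a branching program, we must split intermediate values that only the transformer holds. The following lemmas, proved in Appendices B and C, make this possible. A subscript $e$ marks constants that may depend on $e$.

**Lemma 4 (Common scale).** Fix $e\ge1$ and let $m\le k^e$. There are templates in $z_1,\dots,z_m$, of depth $O_e(1)$ and total size $2^{O_e(k)}$, with the following property. For all complex inputs, they are valid and form expansions of

$$D,\ Dz_1,\ \dots,\ Dz_m,$$

where $D\ne0$ depends on the inputs.

Taking $e=1$ and writing $\sum_j z_j=(\sum_j Dz_j)/D$, we can add $m$ arbitrary numbers in constant depth and size $2^{O(m)}$.

**Lemma 5 (Products of units).** There is an absolute constant $C\geq2$ such that the product of $k$ units has a template of constant depth and size $2^{O(k^C)}$.

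**Theorem 3 (Identity testing).** For every $\varepsilon>0$ there are an exact transformer with uniform attention and a deterministic reduction with the following property. The reduction maps an ABP of size $s$ to a prompt in time $2^{O(s^\varepsilon)}$. The transformer answers `yes` in one step if and only if the ABP computes a nonzero polynomial.

*Proof.* Let $P$ be the polynomial. It has integer coefficients, at most $s^3$ variables and degree at most $s$.

*The test point.* Following Chen & Kao (2000), let $r=\lfloor\log_2s\rfloor+1$ and substitute

$$\alpha_j=\sqrt{p_{j,1}}+\dots+\sqrt{p_{j,r}}$$

for the $j$th variable. Here the $p_{j,l}$ are distinct primes, polynomially bounded in $s$.

The square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ (Besicovitch, 1940). Hence every choice of signs for the $\sqrt{p_{j,l}}$ extends to an automorphism of the field they generate, and each $\alpha_j$ has $2^r$ distinct images. If $P(\alpha)=0$, then $P$ vanishes on a grid with $2^r>s$ values in each coordinate, so $P=0$. Thus $P\ne0$ exactly when $P(\alpha)^2>0$.

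By Lemmas 3 and 4, each $\alpha_j$ has a formula of constant depth and size polynomial in $s$.

*One block of matrices.* Fix an integer $e\ge C/\varepsilon$ and let $k=\lceil s^{1/e}\rceil$. Consider $k$ matrices of dimension $s\times s$. They have $ks^2\le k^{2e+1}$ entries in total. Lemma 4 gives a number $D\ne0$ and expansions of $D$ and of $D$ times each entry. Each expansion has at most $M=2^{O_e(k)}$ terms.

An entry $y$ of the matrix product is a sum of $s^{k-1}$ products of $k$ entries. Distributing these products expresses $D^ky$ as a sum of at most

$$s^{k-1}M^k=2^{O_e(k^2)}$$

terms, each a product of $k$ units. The same holds for $D^k$. Every such term is a unit, and Lemma 5 gives a template for it. Therefore $y=(D^ky)/D^k$ has a template of depth $O_e(1)$ and size $2^{O_e(k^C)}$, valid for all inputs.

*The whole program.* Pad the ABP with identity matrices to length $k^e$, and multiply its matrices along a $k$-ary tree of height $e$. Composing the templates gives a formula for $P(\alpha)^2$ of depth $O_e(1)$ and size $2^{O_e(k^C)}=2^{O(s^\varepsilon)}$. Apply Theorem 1. ∎

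**Corollary 3.1.** Suppose that every language recognized in one step by an exact transformer with uniform attention is in $\mathsf{NP}$. Then:

1. The decision version of the Euclidean traveling salesman problem, with integer coordinates, is in $\mathsf{NP}$.
2. Either $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$, or the permanent has no ABPs of polynomial size.

*Proof.* Exchanging the two answer tokens in Theorem 1 complements the language. So the hypothesis applies to both answers in Theorems 2 and 3.

For the first claim, guess a tour and use Theorem 2 to verify that its length does not exceed the given integer.

For the second, we follow Kabanets & Impagliazzo (2004). By Theorem 3, for every $\varepsilon>0$ we can verify that an ABP of size $s$ computes zero in nondeterministic time $2^{O(s^\varepsilon)}$. Suppose that both alternatives fail. The inclusion $\mathsf{NEXP}\subseteq\mathsf{P/poly}$ implies $\mathsf{NEXP}=\mathsf{MA}$ (Impagliazzo et al., 2002). The class $\mathsf{MA}$ lies in the polynomial hierarchy, which is decidable in polynomial time with an oracle for the $0$–$1$ permanent (Toda, 1991; Valiant, 1979).

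Fix $L\in\mathsf{NEXP}$ and such an oracle machine for it. On an input of length $n$, guess polynomial-size ABPs $B_1,\dots,B_m$, one for each matrix dimension that it may query. Verify the identities

$$B_1=x_{11},\qquad B_j(X)=\sum_{l=1}^j x_{1l}\,B_{j-1}(X^{1,l}),$$

where $X^{1,l}$ is $X$ without row $1$ and column $l$. They hold exactly when every $B_j$ computes the permanent. Each is a zero test for an ABP of size $n^{O(1)}$. Then use the $B_j$ to answer the oracle queries.

Choosing $\varepsilon$ small enough for $L$ gives $L\in\mathsf{NTIME}(2^n)$. Hence $\mathsf{NEXP}\subseteq\mathsf{NTIME}(2^n)$, contradicting the nondeterministic time hierarchy theorem (Seiferas et al., 1978). ∎

The same consequences would follow from any polynomial-time rounding scheme that always preserves a transformer's answer.

### 3.4 Simulating Oracle Machines

With intermediate steps, the transformer can write its own formulas and act on their signs.

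**Theorem 4 (Oracle machine simulation).** $\mathsf P^{\mathsf{Sign}}\subseteq\mathsf{CoT}_\infty(\mathrm{poly})$.

*Proof.* Convert the oracle machine to one with a circular tape of $W=(n+2)^c$ cells whose head always moves right. This is the usual simulation by a queue machine, in which a left move costs one lap, so the time remains polynomial.

The machine asks a query by printing its complete root block from Theorem 1, at most one token per step. It receives the answer just after printing the root token, and then prints the rest of the block.

A generated token records the machine's state, the tape symbol just written, and the query token just printed, if any. Apart from `yes` and `no`, these are the only generated tokens, and we take all of them to be distinct from the input symbols. The input occupies positions $1,\dots,n$. The transformer first generates blank cells in the initial state up to position $W$.

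For $j\ge W$, token $j+1$ is determined by token $j$, the tape symbol at position $j+1-W$, and the oracle answer. We compute these with the non-strict causal mask.

*The oracle answer.* Run the layers of Theorem 1 on the query components of the tokens. By the remark after that theorem, they are correct at every root token. Normalizing the first coordinate of $\mu^d$ gives its sign.

*The tape symbol.* At position $j$, a uniform head computes $(j,\min(j,n),1)/(j+1)$ from token indicators. Normalization gives $\eta(j)$ at every position and $\eta(n)$ at positions $j\ge n$. Lemma 2 then gives $\eta(j+1-W)$, and a further normalization gives the sign of $j+1-W$. At earlier positions the same arithmetic produces some unit vector.

Concatenate this vector, $\eta(j)$, the one-hot token and the constant $1$. The result always has norm $2$, so an attention sublayer can read all its parts. Use the query $\eta(j+1-W)$, and at position $l$ use the key $\eta(l)$ with the token as value. The angle of $\eta(x)$ is strictly monotone in real $x$. Hence the unique maximum score is at $l=\max(0,j+1-W)$.

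*The next token.* The current token, the retrieved token and the two signs range over a finite set. Appending a coordinate $1$ and normalizing maps this set to distinct points of a sphere. For each point there is a rational affine function $A$ that is at least $1$ there and at most $0$ at the others. Then $\mathrm{ReLU}(A)-\mathrm{ReLU}(A-1)$ is the indicator of that point.

One feedforward sublayer can therefore output the one-hot code of the next token. It uses the sign of $j+1-W$ to choose between writing an initial blank and making a transition. Once the machine halts, the transformer repeats `yes` or `no`. ∎

## 4 Upper Bounds for Exact Transformers

The restriction to unit sums makes hash formulas weak enough for a transformer to evaluate. They are still strong enough to describe every forward pass.

**Theorem 5.** $\mathsf{CoT}_\infty(\mathrm{poly})\subseteq\mathsf P^{\mathsf{Sign}}\subseteq\mathsf{PSPACE}$.

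*Proof.* Consider one forward pass on a sequence of length $m$. Proceeding through the sublayers, we build a valid formula for every coordinate at every position. Two oracle queries determine whether a real formula is negative, zero or positive. Embeddings and parameters have formulas by Lemma 3.

*Layer-norm.* Use the oracle to find the nonzero coordinates of the centered input. If there are none, the output is zero. Otherwise compute their norm by repeatedly applying $\sqrt{y^2+y'^2}=|y+\mathrm iy'|$, and divide. This takes a constant number of gates.

*Feedforward sublayers.* Query the sign of each ReLU input, and replace the ReLU by its input or by zero.

*Attention.* Compare the scores to find the set $J$ of maximizing positions. If $J$ is nonempty, the head output is an affine function of $|J|^{-1}\sum_{j\in J}\bar h_j$. Each $\bar h_j$ is zero or has norm one, and we discard the zero ones. A coordinate $y$ of a unit vector is the real part of the unit $y+\mathrm i\rho$, where $\rho$ is the norm of the other coordinates. So each coordinate of $\sum_{j\in J}\bar h_j$ is the real part of a unit sum.

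Each sublayer adds $O(1)$ to the depth and multiplies the size by $O(m)$. All formulas thus have constant depth and polynomial size. Comparing the output logits gives the next token. We repeat this from the token sequence at each decoding step, so depth does not accumulate.

For the second inclusion, introduce two real variables for each gate. A $\mathsf{Sign}_d$ query becomes a polynomial-size existential sentence over the reals. Such sentences are decidable in $\mathsf{PSPACE}$ (Canny, 1988). ∎

Theorems 4 and 5 prove (1). Together with Theorem 1, they locate the whole question of precision in a single forward pass.

**Corollary 5.1.** The following are equivalent:

1. $\mathsf{CoT}_\infty(\mathrm{poly})=\mathsf P$.
2. Every one-step exact transformer with uniform attention recognizes a language in $\mathsf P$.
3. For every $d$, the problem $\mathsf{Sign}_d$ can be solved in polynomial time on valid formulas.

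*Proof.* Statement 3 implies statement 1 by (1), and statement 2 implies statement 3 by Theorem 1. The proof of Theorem 5 places every one-step language in $\mathsf P^{\mathsf{Sign}}$. So statement 1 implies statement 2, again by (1). ∎

## 5 Conclusion

The characterization of polynomial chain of thought by $\mathsf P$ extends to polynomial precision. Extending it to exact arithmetic is equivalent to computing the signs of constant-depth hash formulas in polynomial time. Doing so would put path-length comparison in $\mathsf P$ and prove a superpolynomial circuit lower bound. Uniform attention and layer-norm already suffice for this hardness.

Our constructions use projected pre-norm with no stabilizing constant in the denominator, as in Merrill & Sabharwal (2024). We have not shown that they survive the addition of such a constant. The hardness results cover softmax attention, but the upper bound does not, because exact exponentials fall outside our formula model.

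## A Tensor Products via Layer-Norm

*Proof of Lemma 1.* Fix a coordinate $s=e_l$ of $e$, and let $b_l$ be the corresponding basis vector. For $\sigma=\pm1$ put

$$v_\sigma=e+\sigma b_l,\qquad \Delta_\sigma=1+\|v_\sigma\|^2=3+2\sigma s>0.$$

For any unit vector $w$ we have $N(w,v_\sigma)=(w,v_\sigma)/\sqrt{\Delta_\sigma}$. Applying this twice shows that the first block of $N(N(u,v_\sigma),v_\sigma)$ is $u/\Delta_\sigma$. Now

$$\frac16\Big(\frac u{\Delta_-}+\frac u{\Delta_+}\Big)=\frac{u}{9-4s^2},\qquad \frac14\Big(\frac u{\Delta_-}-\frac u{\Delta_+}\Big)=\frac{su}{9-4s^2}.$$

One more normalization step therefore gives $N(u,su)$.

Repeat this for every coordinate of $e$, each time using the previous output in place of $u$. The result is a positive multiple of $u\otimes(1,e_1)\otimes(1,e_2)\otimes\cdots$. It contains all the blocks $e_lu$ with a common positive factor. Normalizing just these blocks gives $u\otimes e$, since that vector has norm one. ∎

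## B The Common Scale

*Proof of Lemma 4.* We use induction on $e$.

*Base Case: $e=1$.* First suppose the inputs are real numbers $x_1,\dots,x_k$. For real $y$ define

$$E(y)=\frac{1+\mathrm iy}{1-\mathrm iy},\qquad g(y)=1+E(y)=\frac2{1-\mathrm iy}.$$

Then $E(y)$ is a unit, so $g(y)$ is a sum of two units. Put

$$\zeta_j=E(x_j),\qquad u_j=1+\mathrm{Re}\,\zeta_j=\frac{2}{1+x_j^2}\in(0,2].$$

Note that $u_jx_j=\mathrm{Im}\,\zeta_j$. Let $K=2k(k+1)$. For $S\subseteq\{1,\dots,k\}$ define

$$L_S=\frac1K\sum_{j\in S}u_j,\qquad g_S=g(L_S),\qquad D=4K\sum_S(-1)^{|S|}g_S.$$

Each $KL_S$ is the real part of a unit sum of ones and $\zeta_j$'s. The definition of $D$ therefore gives an expansion of constant depth and size $2^{O(k)}$.

To expand $Dx_j$, pair each set $S\not\ni j$ with $S\cup\{j\}$. The identity

$$g(y)-g(y')=\tfrac{\mathrm i}2(y-y')\,g(y)\,g(y')$$

gives

$$D=-2\mathrm i\,u_j\sum_{S\not\ni j}(-1)^{|S|}g_S\,g_{S\cup\{j\}}.$$

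Since $-2\mathrm i\,u_jx_j=\bar\zeta_j-\zeta_j$, it follows that

$$Dx_j=(\bar\zeta_j-\zeta_j)\sum_{S\not\ni j}(-1)^{|S|}g_S\,g_{S\cup\{j\}}.$$

Multiplying out gives $2^{k+2}$ terms, each a product of three units up to sign. This is the required expansion.

It remains to show that $D\ne0$. The alternating sum is an iterated finite difference, so

$$D=4K(-1)^k\int_{\prod_j[0,\,u_j/K]}g^{(k)}(y_1+\dots+y_k)\,dy,\qquad g^{(k)}(y)=\frac{2\,k!\;\mathrm i^k}{(1-\mathrm iy)^{k+1}}.$$

The box has positive volume, and on it $y=y_1+\dots+y_k$ lies in $[0,1/(k+1)]$. The argument of $(1-\mathrm iy)^{-(k+1)}$ is $(k+1)\arctan y\in[0,1]$, so its real part is positive. Hence the integral is nonzero.

For complex inputs, apply this construction to their $2k$ real and imaginary parts, and use $Dz=D\,\mathrm{Re}\,z+\mathrm i\,D\,\mathrm{Im}\,z$.

*Inductive Case: $e>1$.* Split the inputs into at most $k$ groups of size at most $k^{e-1}$. Each group $\gamma$ has a common scale $D_\gamma\ne0$, and a unit sum followed by a reciprocal computes $1/D_\gamma$.

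Apply the base case to the numbers $1/D_\gamma$. This gives $D\neq0$ and expansions of $D$ and of each $D/D_\gamma$. For an input $z$ in group $\gamma$, multiply two expansions:

$$Dz=(D/D_\gamma)\,(D_\gamma z).$$

Each stage adds a constant to the depth. Its size is polynomial in $2^k$ and the previous size. There are $e$ stages, so the total size is $2^{O_e(k)}$. ∎

## C Products of Units

*Proof of Lemma 5.* We first evaluate univariate polynomials. Let $f\in\mathbb Q[X]$ have degree at most $k$, and let $|z|\le k^2$. For $l=0,\dots,k$, put $\rho_l=k^2+1+l$ and $c_l=(-1)^l\binom kl$. Partial fractions give

$$\sum_{l=0}^k\frac{c_l\,f(\rho_l)}{z-\rho_l}=\frac{(-1)^k\,k!\,f(z)}{\prod_{l=0}^k(z-\rho_l)}. \tag{4}$$

For $f=1$, this is the finite-difference identity that Merrill & Sabharwal (2024) use to break ties in attention, and its value is nonzero.

Dividing (4) by its $f=1$ case gives $f(z)$. No denominator vanishes, because $\rho_l>|z|$. Both sums have $k+1$ terms, so Lemma 4 computes them in constant depth. If the coefficients of $f$ have polynomially many bits in $k$, the template has size $2^{\mathrm{poly}(k)}$.

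Next we reduce a product to sums and univariate polynomials, using the truncated exponential construction of Shpilka & Wigderson (2001). For units $z_1,\dots,z_k$ define

$$\ell(X)=\sum_{r=1}^k\frac{(-1)^{r-1}X^r}{r},\qquad h(X)=\sum_{r=0}^k\frac{X^r}{r!},\qquad H(\lambda)=h\Big(\sum_{j=1}^k\ell(\lambda z_j)\Big).$$

The polynomials $\ell$ and $h$ are truncations of $\log(1+X)$ and $\exp X$. Therefore

$$H(\lambda)\equiv\prod_{j=1}^k(1+\lambda z_j)\pmod{\lambda^{k+1}},$$

and the coefficient of $\lambda^k$ in $H$ is $z_1\cdots z_k$.

Since $H$ has degree at most $k^2$, this coefficient is a fixed rational linear combination of the values $H(\lambda)$ at $\lambda=0,1/k^2,\dots,1$. The interpolation weights have polynomially many bits. At each of these points,

$$|\lambda z_j|\le1\qquad\text{and}\qquad\Big|\sum_j\ell(\lambda z_j)\Big|\le k^2,$$

so (4) evaluates both $\ell$ and $h$. The remaining sums have at most $k^2+1$ terms and are computed by Lemma 4. Composing these four stages gives a template of constant depth and size $2^{O(k^C)}$, for an absolute constant $C$. ∎
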